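# Output stream of a leaky integrate-and-fire neuron with unequal input impulses. Exponentially many modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a leaky integrate-and-fire neuron driven by $K$ Poisson streams whose impulse heights lie between half the threshold and the threshold. For $K\ge5$, suitable intensities and suitable heights close to the threshold, the interspike interval density has at least $2^{K-6}/\sqrt K$ modes. For all parameters of this model, the number of modes of depth $\varepsilon\lambda$ is at most $C\varepsilon^{-1/2}$, where $\lambda$ is the total input intensity and $C$ is an absolute constant. When $K$ is unrestricted, the order $\varepsilon^{-1/2}$ is attained.

## 1. Introduction

In the diffusion approximation, the interspike interval (ISI) of a leaky integrate-and-fire neuron [1] is a passage time of a one-dimensional diffusion. Such passage times are unimodal [2]. Vidybida [3] treated Poisson input without this approximation, for impulses of one height $h$ and a threshold $V_0$ with $h<V_0<2h$. He proved that the ISI density is continuous, expressed it through multiple integrals, and found parameters for which it has two modes.

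For the same model, the mean ISI [4] and the moment-generating function [5] were later found in closed form. A method for higher thresholds was proposed in [6]. Exact results also exist for exponentially distributed impulse heights [7]. Densities with many modes have been obtained from models with further ingredients; see Section 6.

Here we ask how far the bimodality of [3] can be pushed. We keep the Poisson input, the exponential leak, the constant threshold and the condition $h<V_0<2h$, but allow $K$ different values of $h$. One might expect a mode for each height, or for each pair of heights. We construct examples, with heights close to $V_0$, in which the number of modes is exponential in $K$ (Theorem 2). We then prove that $N$ modes can have depth at most of order $\lambda/N^2$, where $\lambda$ is the total input intensity (Theorem 3). This order is attained by adding $N$ weak streams to the example of [3] (Theorem 4).

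## 2. Statement of the problem

### 2.1. Definition of the neuron

The state of the neuron is its excitation $V\ge0$. During a time $s$ without input, $V$ is multiplied by $e^{-s/\tau}$. An input impulse of type $i\in\{1,\dots,K\}$ adds $h_i$ to $V$. If the result exceeds $V_0$, the neuron fires and $V$ is reset to $0$. We assume throughout that

$$0<h_i<V_0<2h_i\qquad\text{for every } i. \tag{1}$$

The case $K=1$ is the model of [3].

### 2.2. The input stream

Impulses of type $i$ form a Poisson process of intensity $\lambda_i>0$, and these processes are independent. Equivalently, there is one Poisson process of intensity $\lambda=\sum\lambda_i$, whose impulses have independent types with probabilities $p_i=\lambda_i/\lambda$. Following [3], we call a sequence of impulses *silent* if it causes no firing when applied to the neuron at rest.

### 2.3. The output stream

The ISI is distributed as the first firing time $T$ for $V(0)=0$. Denote its density by $P(t)$, and write $D=d/dt$. Put

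$$F(t)=e^{\lambda t}\Pr(T>t),\qquad R(t)=e^{\lambda t}P'(t)=-(D-\lambda)^2F(t). \tag{2}$$

Thus $F(t)$ is the sum of the volumes of the sets of silent sequences in $[0;t]$, with a factor $\lambda_i$ for each impulse of type $i$.

**Definition.** A continuous density $P$ *has $N$ modes of depth $d>0$* if there are points $0\le x_0<y_1<x_1<\dots<y_N<x_N$ such that

$$P(y_j)\ge d+\max\{P(x_{j-1}),P(x_j)\},\qquad j=1,\dots,N.$$

It *has $N$ modes* if this holds for some $d>0$.

Both the number and the depth are therefore understood as "at least". For an integer $k\ge0$, the symbol $x_+^k$ means $x^k$ if $x>0$ and $0$ otherwise.

## 3. Existence of $P(t)$ and a renewal formula

Condition (1) singles out the level $V_0/2$. An impulse that causes no firing leaves the excitation above this level. While the excitation stays above it, any impulse causes firing. Call a moment at which $V$ decays to $V_0/2$ a *return*. At each return the process starts afresh.

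Put

$$a_i=\tau\ln\frac{2h_i}{V_0},\qquad b_i=\tau\ln\frac{V_0}{V_0-h_i},\qquad b_i'=b_i-\tau\ln2>0,$$

$$g_i(t)=\frac{\mathbf 1_{t\ge b_i}}{1-e^{-t/\tau}},\qquad J_i(t)=(t-b_i')_+-\int_0^tg_i(s)\,ds .$$

Note that $0\le g_i\le2$ and $|J_i'|\le1$. For $t\ge0$ define

$$\begin{aligned}
\nu_0(t)&=e^{-\lambda t}\sum_i\lambda_i\mathbf 1_{t\ge a_i}, & f_0(t)&=\lambda e^{-\lambda t}\sum_i\lambda_i\min(t,a_i),\\
\nu(t)&=e^{-\lambda t}\sum_i\lambda_ig_i(t), & f(t)&=e^{-\lambda t}\sum_i\lambda_i\bigl(\mathbf 1_{t<b_i'}+\lambda J_i(t)\bigr).
\end{aligned} \tag{3}$$

**Theorem 1.** *Under (1), the ISI density exists, is continuous, and equals*

$$P=f_0+\nu_0*f*U,\qquad U=\delta_0+\nu+\nu*\nu+\cdots, \tag{4}$$

*where $\delta_0$ is the unit mass at zero.*

*Proof.* Start from rest. A first impulse of type $i$ is followed by a return after time $a_i$, unless a second impulse comes earlier and causes firing. Hence $\nu_0$ is the defective density of the first return, and $f_0$ is that of a firing before it.

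Now start from $V_0/2$, and let the first impulse have type $i$ and arrive at time $l$. If $l<b_i'$, it causes firing. Otherwise, in the absence of further impulses, the next return occurs at the time $t$ given by

$$e^{t/\tau}=1+(2h_i/V_0)\,e^{l/\tau}.$$

This relation maps $l\ge b_i'$ onto $t\ge b_i$, with $dl/dt=g_i(t)$. So $\nu$ is the defective density of the next return.

The values $l\in[b_i';t]$ whose return time exceeds $t$ fill a set of length $J_i(t)$. So $f$ is the defective density of a firing before the next return. Its mass is

$$q=\int f=1-\int\nu>0,$$

and therefore $U$ is a finite measure. Summation over the number of returns gives (4). Finally, $f_0$ is continuous, and so is the convolution of the bounded function $\nu_0$ with the integrable function $f*U$. ∎

For $K=1$, the Laplace transform of (4) gives formula (21) of [5].

## 4. The number of modes

**Theorem 2.** *Let $K\ge5$, and let $\tau>0$, $V_0>0$ and $h_-\in[V_0/2;V_0[$ be given. There exist $K$ heights in $]h_-;V_0[$ and $K$ intensities for which $P$ has*

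$$M=\binom{K-5}{\lfloor (K-5)/2\rfloor}\ \ge\ \frac{2^{K-6}}{\sqrt K}$$

*modes.*

Each list of impulse types has a shortest silent arrangement, and a new term enters $F$ when $t$ passes its length. There are exponentially many long lists, but their terms are normally far too weak to change the sign of $P'$. We use about half of the types to make $P$ very flat at one point. The remaining types place exponentially many of these lengths near that point.

### 4.1. Reduction to a binding neuron

Consider an auxiliary neuron in which type $i$ has a *memory* $b_i>0$. The first impulse never causes firing. A later impulse of type $i$ causes firing exactly when it comes less than $b_i$ after the preceding impulse. For one type this is the binding neuron with threshold 2 of [8], and we keep that name.

A *word* $\omega$ is a sequence of $r\ge1$ types. Let $p(\omega)$ be the product of their probabilities, and let the *length* $Z(\omega)$ be the sum of their memories. The types of all impulses but the first in a silent sequence form a word, and its letters prescribe lower bounds for the $r$ gaps. Hence, for the binding neuron,

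$$F(t)=1+\lambda t+\sum_\omega\lambda^{r+1}p(\omega)\,\frac{(t-Z(\omega))_+^{r+1}}{(r+1)!}. \tag{5}$$

The sum is locally finite. The ISI density $e^{-\lambda t}(\lambda F-F')$ is therefore continuous, and it is smooth away from the points $Z(\omega)$.

**Lemma 1.** *Suppose the ISI density of a binding neuron has $N$ modes. Then, for all small $\tau$, so does that of the leaky neuron with the same intensities and with heights $h_i=V_0(1-e^{-b_i/\tau})$.*

*Proof.* Condition (1) holds for small $\tau$. An impulse that causes no firing leaves an excitation $V\in\,]V_0/2;V_0]$. The next impulse, of type $i$ and after a gap $s$, causes firing exactly when $s<b_i+\tau\ln(V/V_0)$. This bound differs from $b_i$ by at most $\tau\ln2$.

Feed both neurons the same input. Almost surely the binding neuron fires after finitely many impulses, and no gap equals a memory. The two firing times then coincide for all small $\tau$. Consequently, the integral of the leaky neuron's density over any interval converges to that of the binding neuron's density.

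Take short disjoint intervals of equal length starting at the points $x_j,y_j$ of the Definition. The strict inequalities between the averages over these intervals persist for small $\tau$. The mean value theorem supplies the required points. ∎

The heights in Lemma 1 tend to $V_0$, and a change of the time unit restores any prescribed $\tau$. It is thus enough to construct a binding neuron with $K$ types and $M$ modes. For the rest of Section 4, the functions $F,P,R$ refer to the binding neuron.

### 4.2. Flattening the density at a point

Fix an integer $n\ge2$. Choose $\alpha\in\,]0;1[$ and $\beta\in\,]2;3[$ so that $1,\alpha,\beta$ are linearly independent over $\mathbb Q$. Put $t_0=n\beta$, so that $t_0>n+2$. Introduce the following types:

- $n$ *tuning* types, with memories $t_0+\alpha+1-s$ and probabilities $\lambda^2\xi_s$, where $s=1,\dots,n$;
- one *basic* type, with memory $1$, which carries the remaining probability.

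By linear independence, no word has length $t_0$. Hence $R$ is a polynomial near $t_0$.

**Lemma 2.** *For every small $\lambda>0$ there is a vector $\xi^*$ with positive entries and $\lambda^2\sum\xi_s^*<1$ at which the map*

$$\xi\mapsto\bigl(R(t_0),R'(t_0),\dots,R^{(n-1)}(t_0)\bigr)$$

*vanishes and has an invertible Jacobian matrix.*

*Proof.* Let $Z_r$ be the sum of the memories of $r$ independent random types, with $Z_{-1}=Z_0=0$. Differentiating (5), we obtain

$$u_j:=\lambda^{-j}F^{(j)}(t_0)=\sum_{k\ge0}\frac{\lambda^k}{k!}\,\mathbb E\,(t_0-Z_{j+k-1})_+^k .$$

All memories are at least $1$. The sum is therefore finite, and $u_j$ is a polynomial in $(\lambda,\xi)$. By (2),

$$R^{(j)}(t_0)=-\lambda^{j+2}(u_{j+2}-2u_{j+1}+u_j). \tag{6}$$

Let $0\le j\le n+1$. A word of $j-1$ basic letters is shorter than $t_0$. If one of its letters is replaced by the tuning type $s$, it becomes longer than $t_0$ exactly when $s\le j-1$. Two or more tuning letters occur with probability $O(\lambda^4)$. Hence the term $k=0$ of $u_j$ is $1-\lambda^2m_j+O(\lambda^4)$, where

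$$m_0=m_1=0,\qquad m_j=(j-1)(\xi_1+\dots+\xi_{j-1})\quad(j\ge2).$$

Adding the terms $k\ge1$ and using $t_0>n+2$, we get

$$u_j=1+\lambda(t_0-j)+\tfrac12\lambda^2(t_0-j-1)^2-\lambda^2m_j+O(\lambda^3).$$

It follows that $\Psi_j=\lambda^{-2}(u_{j+2}-2u_{j+1}+u_j)$ is a polynomial in $(\lambda,\xi)$ for $0\le j<n$, and

$$\Psi_j(0,\xi)=1-(m_{j+2}-2m_{j+1}+m_j).$$

This affine map of $\xi$ is triangular, with diagonal entries $-1,\dots,-n$. It vanishes at $\xi=(1,\frac12,\dots,\frac12)$, because there $m_j=j(j-1)/2$. The implicit function theorem and (6) complete the proof. ∎

From now on $\lambda$ is fixed as in Lemma 2.

### 4.3. Sign changes of $P'$

*Proof of Theorem 2.* Put $L=\lfloor(K-5)/2\rfloor$ and $n=K-L-3\ge2$. Let $e_0=0$ and $e_i=(n+1)^i$ for $1\le i\le L$. For positive parameters $\kappa,\eta,\delta$, add the following types to those of Section 4.2:

- $L+1$ *short* types, with memories $\beta+\delta e_i$ and probabilities $\eta\kappa^{e_i}$, where $0\le i\le L$;
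- one *long* type, with memory $2\beta+\delta$ and probability $\eta^2\delta\kappa$.

Their probability is taken from the basic type, so that $\lambda$ does not change. There are now $n+L+3=K$ types. We shall first fix a small $\kappa$, and then let $\delta\to0$ with $\eta^n=\sqrt\delta$.

**Critical words.** Call a word *critical* if its length at $\delta=0$ is $t_0$. Comparison of the coefficients of $\alpha$, $1$ and $\beta$ shows that a critical word has no tuning letters and no basic letters. It consists of $k$ long and $n-2k$ short letters, for some $k\le n/2$.

Suppose a critical word $\omega$ contains the short type $i$ exactly $k_i$ times. It has $r=n-k$ letters, and

$$Z(\omega)=t_0+\delta\sigma,\qquad p(\omega)=\eta^n\delta^k\kappa^\sigma,\qquad \sigma=k+\sum_{i=1}^Lk_i(n+1)^i. \tag{7}$$

Let $\mathcal S$ be the finite set of integers $\sigma$ obtained in this way. The digits of $\sigma$ in base $n+1$ determine $k=k(\sigma)$ and all the $k_i$.

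Put $t=t_0+\delta\theta$, with $\theta$ bounded and not an integer. By (2), (5) and (7), this word contributes to $R(t)$ the amount

$$-\eta^n\delta^{n-1}\left[\frac{\lambda^{n-k+1}}{(n-k-1)!}\,\kappa^\sigma(\theta-\sigma)_+^{n-k-1}+O(\delta)\right].$$

The prefactor $\eta^n\delta^{n-1}$ is the same for all critical words. This is the purpose of the factor $\delta$ in the probability of the long type.

The word lengths at $\delta=0$ form a locally finite set. So, for small $\delta$, the words that are longer than $t_0$ at $\delta=0$ contribute nothing. The shorter words, together with the term $1+\lambda t$ of (5), contribute a polynomial $A(t;\xi,\eta,\delta)$. Thus

$$R(t_0+\delta\theta)=A(t_0+\delta\theta;\xi,\eta,\delta)-\eta^n\delta^{n-1}\Bigl[\sum_{\sigma\in\mathcal S}C_\sigma\kappa^\sigma(\theta-\sigma)_+^{n-1-k(\sigma)}+O(\delta)\Bigr]. \tag{8}$$

The constants $C_\sigma$ are positive and do not depend on $\kappa,\xi,\eta,\delta$.

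**Choice of $\xi$.** Define the polynomial

$$G(\theta)=\sum_{\sigma\in\mathcal S}C_\sigma\kappa^\sigma(\theta-\sigma)^{n-1-k(\sigma)},$$

whose degree is at most $n-1$. We require that

$$\partial_t^jA(t_0;\xi,\eta,\delta)=\eta^n\delta^{n-1-j}G^{(j)}(0),\qquad j=0,\dots,n-1. \tag{9}$$

At $\eta=\delta=0$, the left sides form the map of Lemma 2. The right sides tend to zero as $\delta\to0$. By the implicit function theorem, (9) has a solution $\xi$ that tends to $\xi^*$. For small $\delta$, all $K$ probabilities are then positive.

Taylor's formula and (9) give

$$A(t_0+\delta\theta;\xi,\eta,\delta)=\eta^n\delta^{n-1}G(\theta)+O(\delta^n).$$

Substitute this into (8). The terms with $\sigma<\theta$ cancel. Since $\eta^n=\sqrt\delta$, we are left with

$$R(t_0+\delta\theta)=\delta^{n-1/2}\bigl(H(\theta)+O(\sqrt\delta)\bigr),\qquad H(\theta)=\sum_{\sigma\in\mathcal S,\ \sigma>\theta}C_\sigma\kappa^\sigma(\theta-\sigma)^{n-1-k(\sigma)}. \tag{10}$$

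**Choice of $\kappa$.** For each $\sigma\in\mathcal S$,

$$H(\sigma-\tfrac12)=\kappa^\sigma\bigl[C_\sigma(-\tfrac12)^{n-1-k(\sigma)}+O(\kappa)\bigr].$$

Fix $\kappa$ so small that the first term decides the sign for every $\sigma\in\mathcal S$. Then (10) shows that, for small $\delta$,

$$\operatorname{sign}P'\bigl(t_0+\delta(\sigma-\tfrac12)\bigr)=(-1)^{n-1-k(\sigma)},\qquad\sigma\in\mathcal S. \tag{11}$$

**Counting.** There are $\binom{n-2+L}{L}=M$ vectors $(k_1,\dots,k_L)$ of nonnegative integers with sum at most $n-2$. Each of them can be completed to a critical word both with $k=0$ and with $k=1$, by a suitable choice of $k_0$. This gives $M$ disjoint pairs $\sigma,\sigma+1$ in $\mathcal S$. By (11), we obtain points $s_1<\dots<s_{2M}$ at which the signs of $P'$ alternate.

We may assume that the first sign is positive. Indeed, otherwise the last sign is positive. Since $P$ is nonnegative and integrable, $P'$ is negative at some later point. We append that point and discard $s_1$.

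Let $y_j$ be a maximum point of $P$ on $[s_{2j-1};s_{2j}]$. For $0<j<M$, let $x_j$ be a minimum point on $[s_{2j};s_{2j+1}]$. Put $x_0=s_1$ and $x_M=s_{2M}$. These points exhibit $M$ modes, and Lemma 1 transfers them to the leaky neuron.

The stated estimate of $M$ follows from $\binom m{\lfloor m/2\rfloor}\ge2^m/\sqrt{2m+2}$. ∎

## 5. The depth of modes

We return to the leaky neuron, with arbitrary parameters subject to (1).

### 5.1. A uniform upper bound

**Theorem 3.** *There is an absolute constant $C$ with the following property. If (1) holds and $P$ has $N$ modes of depth $\varepsilon\lambda$, where $0<\varepsilon\le1$, then $N\le C\varepsilon^{-1/2}$.*

Choose the time unit so that $\lambda=1$. Extend all functions by zero to $t<0$, and understand $D$ in the sense of distributions. For a function or a measure $m$, put

$$\|m\|_c=\int e^{ct}\,|m|(dt).$$

This norm is submultiplicative under convolution. In this subsection, $C$ denotes absolute constants.

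At low firing rates the tail of $P$ decays arbitrarily slowly. The next lemma removes that slow component.

**Lemma 3.** *There is an absolute constant $c>0$ with the following property. For every neuron satisfying (1), with $\lambda=1$, there is $\mu\in[0;\frac12]$ such that $\phi=(D+\mu)P$ satisfies*

$$\|\phi\|_c+\|D\phi\|_c\le C.$$

*Proof.* By (3) and the bound $|J_i'|\le1$, the norms $\|\cdot\|_{1/2}$ of

$$f_0,\quad Df_0,\quad D^2f_0,\quad \nu_0,\quad D\nu_0,\quad f,\quad Df \tag{12}$$

are at most $C$. Put $q_0=1/400$ and $c=q_0/8$, and recall that $q=1-\int\nu$.

*Case $q\ge q_0$.* Since $0\le\nu(t)\le2e^{-t}$,

$$\|\nu\|_c\le1-q_0+\frac{2c}{1-c}\le1-\frac{q_0}2 .$$

Hence $\|U\|_c\le2/q_0$. Take $\mu=0$. By (4),

$$\phi=Df_0+D\nu_0*f*U,\qquad D\phi=D^2f_0+D\nu_0*Df*U,$$

and the bounds for (12) give the claim.

*Case $q<q_0$.* Consider the signed measure

$$\chi=(D+1)\nu=e^{-t}\sum_i\lambda_iDg_i ,$$

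whose total mass is $1-q$. The measure $Dg_i$ consists of an atom of mass at most $2$ at $b_i$ and a negative part of mass at most $1$. Integration by parts gives

$$\int t\,|Dg_i|(dt)\le3b_i+\int_{b_i}^\infty(g_i-1)\,dt\le3b_i+\tau\ln2\le4b_i .$$

Since $te^{-t/2}\le\min(t,1)$, it follows that

$$\gamma:=\int te^{t/2}\,|\chi|(dt)\le4\sum_i\lambda_i\min(b_i,1).$$

Suppose that the first impulse after a return has type $i$, and that the second arrives less than $b_i$ after that return. Then the neuron fires before the next return. Therefore

$$q\ge\frac1{2e}\sum_i\lambda_i\min(b_i,1)^2 .$$

The Cauchy–Schwarz inequality now gives $\gamma\le4\sqrt{2eq}\le\frac12$.

The continuous function $\mu\mapsto\int e^{\mu t}\chi(dt)+\mu-1$ equals $-q$ at $\mu=0$. At $\mu=\frac12$ it is at least $\frac12-q-\gamma/2>0$. Let $\mu$ be a zero between these points, and put

$$\psi(t)=\int_{]t;\infty[}e^{\mu(x-t)}\chi(dx),\qquad t\ge0 .$$

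Then $\|\psi\|_{1/2}\le\gamma\le\frac12$. So $\delta_0+\psi$ has a convolution inverse $W$ with $\|W\|_{1/2}\le2$. Also, $(D+\mu)\psi=(1-\mu)\delta_0-\chi$, which can be written as

$$(D+\mu)(\delta_0+\psi)=(D+1)(\delta_0-\nu).$$

Convolution with $U*W$ gives $(D+\mu)U=(D+1)W$. By (4),

$$\begin{aligned}
\phi&=(D+\mu)f_0+\bigl((D+1)\nu_0\bigr)*f*W,\\
D\phi&=D(D+\mu)f_0+\bigl((D+1)\nu_0\bigr)*Df*W .
\end{aligned}$$

The bounds for (12) again give the claim. ∎

*Proof of Theorem 3.* By Lemma 3, the function $P'=\phi-\mu P$ has locally bounded variation. We take its right-continuous version. Consider the $N-1$ disjoint intervals $I_j=\,]y_j;y_{j+1}[$.

Inside $I_j$ the density first falls and then rises by at least $\varepsilon$. So there are points $s<t$ in $I_j$ with $P'(s)<0$ and $P'(t)\ge\varepsilon/|I_j|$. Integrating the identity $D(e^{\mu t}P')=e^{\mu t}D\phi$ over $]s;t]$, we obtain

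$$\varepsilon\le|I_j|\cdot|D\phi|(I_j). \tag{13}$$

Since $P'\le\phi$, we also have

$$\varepsilon\le\int_{I_j}|\phi|\le Ce^{-cy_j}.$$

Thus $y_j\le c^{-1}\ln(C/\varepsilon)$ for $j<N$. At most $1+c^{-1}\ln(C/\varepsilon)$ of the intervals $I_j$ can therefore contain an integer.

Each remaining interval lies in some $[m;m+1]$ with integer $m\ge0$. Let $N_m$ of them lie there. By (13) and the Cauchy–Schwarz inequality,

$$N_m\sqrt\varepsilon\le\bigl(|D\phi|([m;m+1])\bigr)^{1/2}\le Ce^{-cm/2}.$$

Summation over $m$ gives $N\le2+c^{-1}\ln(C/\varepsilon)+C\varepsilon^{-1/2}$, which proves the theorem. ∎

### 5.2. Attaining the bound near a bimodal neuron

Take one stream of intensity $\lambda_0$ and height $h$, with $h<V_0<2h$. As in [3], put

$$T_2=\tau\ln\frac h{V_0-h},\qquad T_3=\tau\ln\frac{V_0}{V_0-h}.$$

We assume that

$$2\lambda_0T_2<1,\qquad t_*:=T_2+\frac{1-\sqrt{1-2\lambda_0T_2}}{\lambda_0}<T_2+T_3 . \tag{14}$$

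As the proof below shows, $t_*$ is then a nondegenerate local minimum of the ISI density. Put $h_*=V_0-he^{-t_*/\tau}$. This height lies in $]h;V_0[$.

**Theorem 4.** *Assume (14), and fix a neighbourhood of $h_*$ in $]h;V_0[$. For every sufficiently small $\eta>0$ there is $d>0$ with the following property. For every $N\ge1$, one can add $N$ streams of intensity $\eta/N$ each, with heights in that neighbourhood, so that $P$ has $N$ modes of depth $d/N^2$.*

*Proof.* Give the original stream the index $0$, and let all added heights exceed $h$. A silent sequence stays silent when its heights are lowered to $h$. Hence a silent sequence of three impulses spans a time of at least $T_2+T_3$. For $t<T_2+T_3$ we therefore have

$$F(t)=1+\lambda t+\frac12\sum_{i,j=0}^N\lambda_i\lambda_j(t-T_{ij})_+^2,\qquad T_{ij}=\tau\ln\frac{h_i}{V_0-h_j}.$$

With $w(x)=1-2x+x^2/2$, formula (2) gives

$$R(t)=\lambda^2(1-\lambda t)-\sum_{i,j=0}^N\lambda_i\lambda_j\,\mathbf 1_{t>T_{ij}}\,w\bigl(\lambda(t-T_{ij})\bigr). \tag{15}$$

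Without added streams, and for $t>T_2$, this becomes

$$R_0(t)=\lambda_0^3\bigl(t-2T_2-\tfrac12\lambda_0(t-T_2)^2\bigr).$$

By (14), $R_0(t_*)=0$ and $\rho:=R_0'(t_*)>0$.

Let $I\subset\,]T_2;T_2+T_3[$ be a short closed interval centred at $t_*$, on which $2\rho/3<R_0'<3\rho/2$. For $\mathbf t=(t_1,\dots,t_N)\in I^N$, choose $h_j=V_0-he^{-t_j/\tau}$. Then $T_{0j}=t_j$, and for short $I$ all these heights lie in the prescribed neighbourhood.

Since $V_0/2<h<h_*$, we have $h_*(V_0-h_*)<h(V_0-h)$. Consequently,

$$\tau\ln\frac{h_*}{V_0-h}<t_*<\tau\ln\frac{h_*}{V_0-h_*}.$$

We can thus shorten $I$, independently of $N$, so that for $j,k\ge1$ every $T_{j0}$ lies to its left and every $T_{jk}$ lies to its right.

Put $\Delta=\lambda_0\eta/N$. On $I$, formula (15) reads

$$R(t)=\Phi(t;\mathbf t)-\Delta\cdot\#\{j:t_j<t\}, \tag{16}$$

where

$$\Phi(t;\mathbf t)=\lambda^2(1-\lambda t)-\lambda_0^2w\bigl(\lambda(t-T_2)\bigr)-\Delta\sum_{j=1}^N\Bigl[w\bigl(\lambda(t-T_{j0})\bigr)+w\bigl(\lambda(t-t_j)_+\bigr)-1\Bigr].$$

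The function $\Phi$ is jointly continuous. As $\eta\to0$, it tends to $R_0$, and its one-sided derivatives in $t$ tend to $R_0'$. The convergence is uniform in $t$, $\mathbf t$ and $N$. Hence, for small $\eta$, the function $\Phi(\cdot\,;\mathbf t)$ has slope between $\rho/2$ and $2\rho$, and its range on $I$ contains $[0;\lambda_0\eta]$.

Map $\mathbf t$ to the vector whose $j$-th entry is the solution $t\in I$ of $\Phi(t;\mathbf t)=(j-\frac12)\Delta$. This is a continuous map of $I^N$ into itself. By Brouwer's theorem it has a fixed point, which we take as $\mathbf t$. Define $x_j\in I$ by $\Phi(x_j;\mathbf t)=j\Delta$, for $0\le j\le N$. Then

$$x_0<t_1<x_1<\dots<t_N<x_N.$$

By (16), $R$ rises from $0$ to $\Delta/2$ on $]x_{j-1};t_j[$, and from $-\Delta/2$ to $0$ on $]t_j;x_j[$. Its slope there is at most $2\rho$. So the integral of $|R|$ over each of these intervals is at least $\Delta^2/(16\rho)$. Since $P'=e^{-\lambda t}R$, the points $t_j$ are modes of depth $d/N^2$, with

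$$d=\frac{\lambda_0^2\eta^2}{16\rho}\,e^{-(\lambda_0+\eta)(T_2+T_3)}.\qquad∎$$

Figure 1 of [3] uses $\lambda_0=62.5\ \mathrm{s}^{-1}$, $\tau=20$ ms, $V_0=20$ mV and $h=11.2$ mV. For these values,

$$2\lambda_0T_2\approx0.60,\qquad t_*\approx10.7\ \text{ms},\qquad T_2+T_3\approx21.2\ \text{ms}.$$

So (14) holds, and $h_*\approx13.5$ mV. Theorems 3 and 4 now show that the largest number of modes of depth $\varepsilon\lambda$, over all $K$ and all neurons satisfying (1), has exact order $\varepsilon^{-1/2}$ as $\varepsilon\to0$.

## 6. Discussion

Multimodal ISI densities have been obtained from the interaction of excitatory and inhibitory sequences [9], from a time-varying threshold [10], and from diffusions with superimposed jumps [11], [12, Fig. 5.4]. Delayed feedback is named in [3] as the main cause in networks. Theorems 2 and 4 use none of these mechanisms. Unequal synaptic weights alone give any number of modes, even though any two sufficiently close impulses cause firing.

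Several tools in the proofs come from earlier work. Silent sequences and their shortest arrangements are taken from [3]. The similarity to the binding neuron, on which Lemma 1 is built, was also pointed out there. Downward crossings of fixed voltage levels are used in [6]. Separating coefficients in size, so that a single term decides each sign, is the usual way of showing that Descartes' rule is sharp. Removing the leading exponential in a weighted convolution algebra is a standard method of renewal theory; Lemma 3 makes it uniform in all parameters of the neuron.

The two examples have different scopes. Theorem 2 uses finely tuned intensities and heights very close to $V_0$. By Theorem 3, the common depth of its modes is at most a constant times $K4^{-K}\lambda$, so for large $K$ they could not all be resolved in an experimental histogram. Theorem 4 spends one height on each mode. In return it works at the parameters of [3], with arbitrarily weak added input, and gives the best possible order of depth.

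We do not prove an upper bound on the number of modes in terms of $K$ alone. It remains open whether a bound of the form $C^K$ holds, and whether exponential growth is possible when the heights stay a fixed distance below $V_0$.
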